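\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}
\title{On the Number of Moment Generating Function Values\\ Needed for Sharp Tail Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Chernoff bound uses one value of the moment generating function, and its standard reversals use two or three. In this paper, we ask how many values are needed before upper and lower tail bounds can agree within a constant factor, when both the real evaluation points and the form of the bounds are arbitrary. For a moderate deviation of probability $P$ of a weighted sum of independent sub-exponential random variables, a factor $K$ requires $(4\pi^2+o(1))\log(1/P)/\log^2K$ values. For a large deviation of a sum of $k$ i.i.d.\ nonlattice variables, under a regularity condition, the number is linear in $k$, and we express the constant through the Cram\'er rate function. We also find the asymptotics of the best upper and lower bounds separately, and the sharp loss when fewer values are used. A closed form is given for gamma and chi-square distributions. The main tool is a Bernstein--Walsh inequality for nonnegative exponential sums that does not depend on the exponents.
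\end{abstract}

\section{Introduction}

Tail bounds are basic tools in probability, statistics, and learning theory. Many of them are obtained by evaluating the moment generating function $\phi(t)=\bbE e^{tX}$ at a few well-chosen points. One point gives the classic upper bound of Chernoff \cite{Ch}. Zhang and Zhou \cite{ZZ} developed lower bounds for many distributions from two points, by the Paley--Zygmund inequality, and from three points, by the following reversal.

\begin{Proposition}[Chernoff bound and its reversal; {\cite{Ch}, \cite[Lemma 1]{ZZ}}]\label{pr:ZZ}
Suppose $0<x<y$, $0\le t_1\le t_2<t_3$, and $\phi(t_3)<\infty$. Then
\[
e^{-t_2y}\left\{\phi(t_2)-\phi(t_3)e^{-(t_3-t_2)y}-\phi(t_1)e^{(t_2-t_1)x}\right\}\le \bbP(X\ge x)\le \phi(t_2)e^{-t_2x}.
\]
\end{Proposition}

The upper and lower bounds derived this way in \cite{ZZ} match up to constants in the exponent. Closely related three-point bounds were given by Bagdasarov and Ostrovskii \cite{BO} and Theodosopoulos \cite{Th}; see also \cite{OS}. The usual proof of Cram\'er's lower bound \cite{Str} uses $\phi$ and two derivatives at one point. For \emph{prescribed} points, finding the best bound is a generalized moment problem with a classical theory \cite{Is,KS}, and the information carried by ordinary moments was studied in \cite{LB,Po}. At the other extreme, the Bahadur--Rao theorem \cite{BR} gives exact tail asymptotics for i.i.d.\ sums by Fourier inversion, which uses a continuum of complex arguments.

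These results leave a natural question: \emph{how many values of $\phi$ does it take to bound a tail probability from both sides within a given factor?} To our knowledge, this number has not been studied before. The difficulty in bounding it from below is that the points are unrestricted and may be tailored to $X$ and $x$. In this paper, we determine its asymptotics, including the constant. Section \ref{sec:generic} gives a generic theorem, which has the following consequences.

\begin{itemize}[leftmargin=*]
\item In Section \ref{sec:sums}, we treat sums of independent random variables. For a moderate deviation of probability $P$, the best bounds $L_m\le P\le U_m$ available from $m$ values satisfy
\[
\log\frac{U_m}{L_m}\sim 2\pi\sqrt{\frac{\log(1/P)}{m}},\qquad m\to\infty,\quad m=O(\log(1/P)).
\]
For large deviations, the constant depends on the distribution through an explicit transform of the rate function.
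\item In Section \ref{sec:specific}, we consider gamma, chi-square, binomial, and Poisson distributions.
\item In Section \ref{sec:app}, we show that every lower bound based on a fixed number of values, including Proposition \ref{pr:ZZ}, loses a factor $\exp(c\sqrt{\log(1/P)})$ for these sums. We also find how the cost of high accuracy depends on the tails of the summands.
\end{itemize}
All proofs are in Section \ref{sec:proofs}.

\section{Generic Bounds from Finitely Many Values}\label{sec:generic}

Throughout, $X$ is nondegenerate and the interior $\cD$ of $\{t\in\bbR:\phi(t)<\infty\}$ contains $0$. Let $\Lambda=\log\phi$ and $\Lambda^*(y)=\sup_t\{ty-\Lambda(t)\}$. If $y=\Lambda'(t)$ with $t\in\cD$, let $\bbP_y$ be the tilted law $d\bbP_y=e^{tX}d\bbP/\phi(t)$. Under $\bbP_y$, the variable $X$ has mean $y$ and variance $\sigma_y^2=\Lambda''(t)$. We write
\[
P=\bbP(X\ge x),\qquad x=\Lambda'(\tau),\quad \tau>0.
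\]
All of these may depend on an index $k\to\infty$, which is usually suppressed. Positive constants $c,C$ do not depend on $k$ and may change between lines. The notation $a\sim b$ means $a/b\to1$. Known results are called propositions.

A \emph{design} $T$ of size $m$ is a list of $m$ points of $\cD$. A point $t$ listed $j$ times stands for $\phi(t),\dots,\phi^{(j-1)}(t)$, so derivatives count as values. A random variable $Y$ \emph{matches} $X$ on $T$ if $\bbE Y^ie^{tY}=\phi^{(i)}(t)$ for all these values. Define
\[
L_T=\inf_Y\bbP(Y\ge x),\qquad U_T=\sup_Y\bbP(Y\ge x),\qquad L_m=\sup_{|T|=m}L_T,\qquad U_m=\inf_{|T|=m}U_T,
\]
where $Y$ ranges over the matching variables. Thus $L_m$ and $U_m$ are the best bounds on $P$ that can follow from an inequality which uses $m$ values and holds for all random variables. The points may be chosen with full knowledge of $X$, so adaptive choices are covered. For $K>1$, let
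\[
m(K)=\min\{|T|:U_T\le KL_T\}.
\]

Our conditions involve a length $\delta>0$ and a number $M\to\infty$, both depending on $k$. They also involve a fixed $C^2$ function $Q$ on $(-r_0,r_0)$, $0<r_0\le\infty$, with $Q(0)=Q'(0)=0$ and $Q''>0$. Uniformly for $\xi$ in compact subsets of $(-r_0,r_0)$, we require that $y=x+\delta M\xi$ eventually lie in $\Lambda'(\cD)$, and that
\begin{align}
\delta^2M/\sigma_y^2&\to Q''(\xi),\tag{C1}\label{C1}\\
\sqrt{2\pi}\,(\sigma_y/\delta)\,\bbP_y(X\in y+\delta B)&\to |B|\quad\text{for each bounded interval }B.\tag{C2}\label{C2}
\end{align}
The first condition gives the shape of $\Lambda^*$ around $x$. The second is a local limit theorem at scale $\delta$. Set
\begin{equation}\label{eq:H}
H(r)=\frac1\pi\int_0^\pi\frac{Q(r\cos\theta)}{\cos^2\theta}\,d\theta,\qquad 0\le r<r_0.
\end{equation}
Since $H''(r)=\pi^{-1}\int_0^\pi Q''(r\cos\theta)\,d\theta>0$, both $H'(r)$ and $rH'(r)-H(r)$ increase strictly from $0$.

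\begin{Theorem}[Best bounds from $m$ values]\label{th:generic}
Suppose \eqref{C1} and \eqref{C2} hold, and $m/M\to rH'(r)-H(r)$ for some $r\in(0,r_0)$. Put $h=2\pi/H'(r)$ and $s=\tau\delta h$.
\begin{enumerate}[leftmargin=*,label=(\arabic*)]
\item If $s$ has a limit in $(0,\infty)$, then
\[
L_m\sim\frac{s}{e^s-1}\,P,\qquad U_m\sim\frac{s}{1-e^{-s}}\,P.
\]
\item If $s\to\infty$, then
\[
L_m=Pe^{-(1+o(1))s},\qquad U_m\sim\frac{h\delta}{\sqrt{2\pi}\,\sigma_x}\,e^{-\Lambda^*(x)}.
\]
\end{enumerate}
In both cases $\log(U_m/L_m)\sim s$, and one sequence of designs with distinct points attains both asymptotics. In particular, if $\tau\delta\to\beta_0\in(0,\infty)$ and $H'(r)=2\pi\beta_0/\log K$, then
\begin{equation}\label{eq:mK}
m(K)\sim M\{rH'(r)-H(r)\}.
\end{equation}
\end{Theorem}

\begin{Remark}
The two factors in (1) are the Bahadur--Rao corrections \cite{BR} for the open and closed tails of a lattice variable with span $\delta h$. In this sense, $m$ values cannot tell $X$ from such a variable. The same factors occur in Graham and Vaaler's one-sided approximation of a truncated exponential by band-limited functions \cite{GV}.
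\end{Remark}

To handle all designs at once, we need an estimate that is uniform in the evaluation points. For real $t_0,\dots,t_d$, possibly repeated, let $\cE(t_0,\dots,t_d)$ be the space of real solutions of $\prod_j(d/dv-t_j)p=0$. We call its members \emph{exponential sums of degree $d$}. For $R>0$ and real $w\ne0$, let $\omega_{R,w}$ be the symmetric probability measure on $[-R,R]$ given by
\begin{equation}\label{eq:omega}
\int g\,d\omega_{R,w}=\frac1\pi\int_0^\pi g(R\cos\theta)\,\frac{|w|\sqrt{R^2+w^2}}{R^2\cos^2\theta+w^2}\,d\theta.
\end{equation}
This is the harmonic measure of the complement of $[-R,R]$, seen from $iw$.

\begin{Lemma}[A Bernstein--Walsh inequality for exponential sums]\label{lm:BW}
If $p$ is an exponential sum of degree $d$ and $p\ge0$ on $[-R,R]$, then
\[
\log|p(iw)|\le d\arsinh(|w|/R)+\int\log p\,d\omega_{R,w}.
\]
\end{Lemma}

\begin{Remark}[Comparison with earlier inequalities]
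For algebraic polynomials, Lemma \ref{lm:BW} is classical \cite{ST}, with equality when there are $d$ zeros in $[-R,R]$. Borwein and Erd\'elyi \cite{BE} proved an exponent-free derivative bound for exponential sums, without a sign condition, that is sharp up to a constant factor. Lemma \ref{lm:BW} loses nothing relative to polynomials, which is what gives the exact constant in Theorem \ref{th:generic}.
\end{Remark}

\section{Sums of Independent Random Variables}\label{sec:sums}

We begin with weighted sums under the two-sided sub-exponential condition of \cite[Theorem 4]{ZZ}. In the moderate deviation range, the answer does not depend on the summands, which may be discrete.

\begin{Theorem}[Moderate deviations]\label{th:moderate}
Suppose $Z_1,\dots,Z_k$ are centered and independent, and
\[
e^{c_1t^2}\le\bbE e^{tZ_i}\le e^{C_1t^2},\qquad |t|\le t_0,
\]
for constants $c_1,C_1,t_0>0$. Let $X=u_1Z_1+\dots+u_kZ_k$. Assume $x/\|u\|_2\to\infty$ and $x=o(\|u\|_2^2/\|u\|_\infty)$. Then for every fixed $K>1$,
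\[
m(K)\sim\frac{4\pi^2}{\log^2K}\,\log\frac1P.
\]
More generally, let $m\to\infty$ with $m=O(\log(1/P))$, and put $s=2\pi\sqrt{\log(1/P)/m}$. Then $\log(U_m/L_m)\sim s$. If $s$ is bounded, the formulas in Theorem \ref{th:generic}(1) hold. If $s\to\infty$, then
\[
L_m=Pe^{-(1+o(1))s},\qquad U_m\sim\sqrt{\pi/m}\;e^{-\Lambda^*(x)}.
\]
\end{Theorem}

Next we turn to large deviations. Let $Z$ be centered and nondegenerate, with $\Lambda_Z(t)=\log\bbE e^{tZ}$ finite near $0$, and let $I=\Lambda_Z^*$. Let $X$ be the sum of $k$ independent copies of $Z$, and let $x=ka$ for a fixed $a>0$ in $\Lambda_Z'(\cD)$. Then $\tau=I'(a)$. Take $r_0$ to be the distance from $a$ to the complement of $\Lambda_Z'(\cD)$, and define $H$ by \eqref{eq:H} with
\[
Q(\xi)=I(a+\xi)-I(a)-\tau\xi.
\]
We call $Z$ nonlattice if it is not supported on an arithmetic progression.

\begin{Theorem}[Large deviations]\label{th:large}
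\leavevmode
\begin{enumerate}[leftmargin=*,label=(\arabic*)]
\item If $Z$ is nonlattice and $2\pi\tau/\log K<H'(r_0-)$, then
\[
\frac{m(K)}k\to\mathcal C(K):=\max_{0<r<r_0}\left\{\frac{2\pi\tau r}{\log K}-\frac1\pi\int_0^\pi\frac{I(a+r\cos\theta)-I(a)-\tau r\cos\theta}{\cos^2\theta}\,d\theta\right\}.
\]
If $Z$ has no atoms and $\{t:\Lambda_Z(t)<\infty\}$ is open, this holds for every $K>1$.
\item If $m\to\infty$ and $m=o(k)$, then, whether or not $Z$ is lattice,
\[
\log\frac{P}{L_m}\sim\pi\tau\sqrt{\frac{2k}{mI''(a)}},\qquad U_m\sim\sqrt{\pi/m}\;e^{-kI(a)}.
\]
\end{enumerate}
\end{Theorem}

\begin{Remark}
The design constructed for (1) is concentrated near $\pi^{-1}\int_0^\pi I'(a+r\cos\theta)\,d\theta$, where $r$ is the maximizer. This is generally different from the Chernoff parameter $I'(a)$. We do not determine the constant for lattice summands when $m$ is of order $k$.
\end{Remark}

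\section{Specific Distributions}\label{sec:specific}

Theorem \ref{th:moderate} covers weighted chi-square and Irwin--Hall variables. With equal weights and $k$ large, it also covers a standard normal variable as $x\to\infty$. Theorem \ref{th:large}(1) covers the Irwin--Hall distribution for every $K$.

\subsection{Gamma and Chi-square Distributions}

Here one formula describes both moderate and large deviations.

\begin{Corollary}[Gamma distribution]\label{cor:gamma}
Let $X=Y-\alpha$, where $Y$ is gamma distributed with shape $\alpha$ and unit scale. If $x/\sqrt\alpha\to\infty$ and $x=O(\alpha)$, then for every fixed $K>1$,
\[
m(K)\sim\sqrt{\alpha^2+\left(\frac{2\pi x}{\log K}\right)^2}-\alpha.
\]
For a centered $\chi^2_k$ variable, replace $(\alpha,x)$ by $(k/2,x/2)$.
\end{Corollary}

\subsection{Binomial and Poisson Distributions}

These are the distributions for which \cite{ZZ} introduced the reversal in Proposition \ref{pr:ZZ}.

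\begin{Corollary}[Binomial and Poisson distributions]\label{cor:bin}
Let $X$ be a centered binomial or Poisson variable with variance $\sigma^2$. If $x/\sigma\to\infty$ and $x=o(\sigma^2)$, then all conclusions of Theorem \ref{th:moderate} hold.
\end{Corollary}

\section{Applications}\label{sec:app}

\subsection{Limits of Reverse Chernoff Bounds}

The Paley--Zygmund bound for $e^{tX}$ is at most $L_2$, and the lower bound in Proposition \ref{pr:ZZ} is at most $L_3$. No tuning of their parameters, and no fixed number of extra terms, avoids the following loss.

\begin{Corollary}\label{cor:fixed}
In the setting of Theorem \ref{th:moderate} or Theorem \ref{th:large}, for each fixed $m$ there is $c>0$ such that, for all large $k$,
\[
L_m\le P\exp\left(-c\sqrt{\log(1/P)}\right).
\]
\end{Corollary}

\subsection{The Cost of High Accuracy}

For moderate deviations, a small relative error $\varepsilon$ has cost proportional to $\varepsilon^{-2}$. For large deviations, the cost can be much smaller or much larger.

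\begin{Corollary}\label{cor:accuracy}
In Theorem \ref{th:large}, suppose $Z$ has no atoms and $\{t:\Lambda_Z(t)<\infty\}$ is open. As $\varepsilon\downarrow0$:
\begin{enumerate}[leftmargin=*,label=(\arabic*)]
\item if $Z$ is bounded on at least one side, then $\mathcal C(e^\varepsilon)\sim2\pi\tau r_0/\varepsilon$;
\item if $Z$ is Gaussian, then $\mathcal C(e^\varepsilon)=4\pi^2I(a)/\varepsilon^2$;
\item if $\cD$ has finite length $|\cD|$, as for the Laplace distribution, then $\log\mathcal C(e^\varepsilon)\sim2\pi^2\tau/(|\cD|\varepsilon)$.
\end{enumerate}
\end{Corollary}

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Classical Tools}

By Rolle's theorem, a nonzero exponential sum of degree $d$ has at most $d$ real zeros, counted with multiplicity. Hence $\cE(t_0,\dots,t_d)$ is a Chebyshev space, and Hermite interpolation with $d+1$ conditions is uniquely solvable in it. We use four further facts.

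\begin{Proposition}\label{pr:tools}
\leavevmode
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item (Karlin \cite{Ka}; \cite[Chapter II]{KS}.) Let $d\ge1$. A strictly positive member of a $(d+1)$-dimensional Chebyshev space on a compact interval is the sum of two nonnegative members, each with $d$ zeros in the interval. Interior zeros count twice and endpoints once.
\item (Harish-Chandra \cite{HC}; Itzykson and Zuber \cite{IZ}.) With $\Delta$ the Vandermonde product, $dU$ the Haar measure on the unitary group, and a constant $c_d>0$,
\[
\det(e^{t_iy_j})_{i,j=0}^d=c_d\,\Delta(t)\Delta(y)\int \exp\left\{\operatorname{tr}\left(\diag(y)\,U\diag(t)\,U^*\right)\right\}dU.
\]
\item (Isii \cite{Is}; \cite[Chapter XII]{KS}.) Let $\cE_T$ be the span of $1$ and the functions $y^ie^{ty}$ specified by $T$. If the moment vector of $X$ for a basis of $\cE_T$ is interior to the moment cone, then
\[
L_T=\sup\{\bbE p(X):p\in\cE_T,\ p\le1_{[x,\infty)}\},\qquad U_T=\inf\{\bbE p(X):p\in\cE_T,\ p\ge1_{[x,\infty)}\}.
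\]
\item (Poisson summation \cite{Bo}.) If $f$ is entire of exponential type at most $2\pi/h$ and integrable on $\bbR$, then $\int f=h\sum_{j\in\mathbb Z}f(v+jh)$ for every real $v$.
\end{enumerate}
\end{Proposition}

The hypothesis of (c) holds when the support of $X$ has more than $|T|$ points. Otherwise a supporting hyperplane would give a nonzero $p\ge0$ in $\cE_T$ vanishing on the support.

Fact (b) gives a factorization. For any real $t_0,\dots,t_d$ and $a_1,\dots,a_d$, there is a probability measure $\kappa$ on $[\min t_j,\max t_j]$ such that
\begin{equation}\label{eq:factor}
J(z)\prod_{i=1}^d(z-a_i)\in\cE(t_0,\dots,t_d),\qquad J(z)=\int e^{tz}\,\kappa(dt).
\end{equation}
Indeed, take $y=(z,a_1,\dots,a_d)$ in (b). The trace is affine in $z$, with slope in $[\min t_j,\max t_j]$. This proves \eqref{eq:factor} for distinct parameters, and the defining differential equation passes to the limit when parameters coincide. By the zero count, every member of $\cE(t_0,\dots,t_d)$ with zeros $a_1,\dots,a_d$ is a multiple of \eqref{eq:factor}. Note that $J$ is positive and log-convex on $\bbR$, and that $|J(iw)|\le J(0)$.

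\subsection{Proof of Lemma \ref{lm:BW}}

The case $d=0$ is immediate from the symmetry of $\omega=\omega_{R,w}$. Let $d\ge1$. By adding $\varepsilon e^{t_0v}$ and letting $\varepsilon\downarrow0$, we may assume $p>0$ on $[-R,R]$. Proposition \ref{pr:tools}(a) and \eqref{eq:factor} give
\begin{equation}\label{eq:split}
p=p_1+p_2,\qquad p_j=\Pi_jJ_j,
\end{equation}
where $\Pi_j$ is a polynomial of degree $d$ that is nonnegative on $[-R,R]$ and has all its zeros there. The Green function of the complement of $[-R,R]$ with pole at infinity equals $G=\arsinh(|w|/R)$ at $iw$. Hence
\[
\log|iw-a|=G+\int\log|v-a|\,d\omega(v),\qquad a\in[-R,R].
\]
Since $\omega$ has mean zero, Jensen's inequality gives $\log|J_j(iw)|\le\log J_j(0)\le\int\log J_j\,d\omega$. Therefore
\[
|p_j(iw)|\le e^{dG}\exp\left(\int\log p_j\,d\omega\right)\le e^{dG}\exp\left(\int\log p\,d\omega\right)\int\frac{p_j}{p}\,d\omega,
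\]
again by Jensen's inequality. Summing over $j=1,2$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{th:generic}}

We first show that nearly optimal dual functions converge locally to band-limited functions, which limits what any design can achieve. We then construct a design that reaches this limit. The use of normal families of functions of exponential type follows Lubinsky's approach to universality \cite{Lu}.

\paragraph{Rescaling.} Put $V=(X-x)/\delta$, $\beta=\tau\delta$, $\gamma=rH'(r)-H(r)$, and
\[
\rho=\frac{\sqrt{2\pi}\,\sigma_x}{\delta}\,\bbP_x(V\in\cdot),\qquad A=\frac{\delta\,e^{-\Lambda^*(x)}}{\sqrt{2\pi}\,\sigma_x}.
\]
Then $\bbP(V\in dv)=Ae^{-\beta v}\rho(dv)$, and $\rho(\bbR)=O(\sqrt M)$ by \eqref{C1}. Define
\[
Q_k(\xi)=\frac{\Lambda^*(x+\delta M\xi)-\Lambda^*(x)-\tau\delta M\xi}{M}\ge0,\qquad W(v)=e^{-MQ_k(v/M)}.
\]
On compact subsets of $(-r_0,r_0)$, the function $Q_k$ is eventually smooth, and \eqref{C1} says that $Q_k\to Q$ in $C^2$. Let $\ell_\xi$ be the tangent line to $Q_k$ at $\xi$. For $y=x+\delta M\xi$,
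\begin{equation}\label{eq:RN}
d\bbP_y/d\bbP_x=\exp\{M\ell_\xi(V/M)\}.
\end{equation}
Together with \eqref{C2}, this shows that for fixed $\varepsilon>0$ and $r'<r_0$, and all large $k$,
\begin{equation}\label{eq:local}
c\,W(v)\le\rho([v,v+\varepsilon])\le C\,W(v),\qquad |v|\le r'M.
\end{equation}
In this range, $W$ changes by a bounded factor over intervals of bounded length. Also, $\rho(B)\to|B|$ for bounded intervals $B$. By \eqref{eq:local} and the bound on $\rho(\bbR)$, the functions $e^{-c|v|}$ have uniformly small tails under $\rho$. So, with $g(v)=e^{-\beta v}1_{\{v\ge0\}}$ and $P=A\int g\,d\rho$,
\begin{equation}\label{eq:P}
P\sim A/\beta\ \text{ in case (1)};\qquad P=o(A)\ \text{ and }\ \log(A/P)=o(\beta)\ \text{ in case (2)}.
\end{equation}
The last assertion uses $P\ge Ae^{-\beta\varepsilon}\rho([0,\varepsilon])$ for each $\varepsilon>0$.

By \eqref{eq:local} with small $\varepsilon$, the support of $X$ eventually has more than $m$ points, so Proposition \ref{pr:tools}(c) applies. Substituting $f(v)=e^{-\beta v}p(x+\delta v)$ gives
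\begin{equation}\label{eq:dual}
L_T=A\sup_{f\le g}\int f\,d\rho,\qquad U_T=A\inf_{f\ge g}\int f\,d\rho,
\end{equation}
where $f$ ranges over a space of exponential sums of degree at most $m$ determined by $T$.

Fix $r<r_1<r_2<r_3<r_4<r_0$, and write $R=rM$ and $R_i=r_iM$.

\begin{Lemma}\label{lm:growth}
Let $F=F_k$ be exponential sums of degree $d$, where $d/M\to\gamma'\in(0,\infty)$. Suppose $F\ge0$ on $[-R_4,R_4]$ and $\int_{[-R_4,R_4]}F\,d\rho\le1$. There is a constant $C$ such that, on each compact subset of $\mathbb C$ and for all large $k$,
\[
|F(v+iw)|\le C\exp\left(\frac{\gamma'+H(r)}{r}\,|w|\right).
\]
\end{Lemma}

\begin{proof}
\emph{Step 1: $F\le e^{C_0M}$ on $[-R_3,R_3]$.} By a limiting argument, assume $F>0$ on $[-R_4,R_4]$. Decompose $F$ on that interval as in \eqref{eq:split}. Fix $|v_0|\le R_3$ and one component $\Pi J$. By convexity, $J\ge J(v_0)$ on one side of $v_0$. Hence
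\[
0\le J(v_0)\Pi\le F
\]
on one of the intervals $\pm[R_3,R_4]$. Split this interval into $2d+2$ pieces of equal length $\eta$, which tends to a positive constant. By \eqref{eq:local}, each piece has $\rho$-mass at least $e^{-CM}$, and so contains a point where $F\le e^{CM}$. Lagrange interpolation at $d+1$ such points, taken from alternate pieces, gives
\[
J(v_0)\Pi(v_0)\le e^{CM}\sum_{i=0}^d\frac{(2R_4/\eta)^d}{i!\,(d-i)!}=e^{CM}\frac{(4R_4/\eta)^d}{d!}\le e^{C'M}.
\]

\emph{Step 2: $FW\le C$ on $[-R_1,R_1]$.} Choose a fixed smooth $\psi\ge0$ that vanishes on $[-r_1,r_1]$ and is at least $C_0$ outside $(-r_2,r_2)$. Put $E(v)=M(Q_k+\psi)(v/M)$. On $[-R_3,R_3]$ we have $|E'|\le C$ and $|E''|\le C/M$. It suffices to bound the maximum of $Fe^{-E}$ on this interval.

If the maximum exceeds $1$, Step 1 shows that it is attained at some $|v_*|\le R_2$. Then, for $|v_0-v_*|\le1$ and $|v|\le R':=(R_3-R_2)/2$,
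\[
\log F(v_0+v)\le\log F(v_*)+C+E'(v_0)v+Cv^2/M.
\]
Apply Lemma \ref{lm:BW} to $F(v_0+\cdot)$ on $[-R',R']$. The linear term integrates to zero, and \eqref{eq:omega} gives $\int v^2d\omega_{R',w}\le CM$ for $|w|\le1$. Since $d/R'$ is bounded, we obtain $|F(z)|\le CF(v_*)$ on the disc $|z-v_*|\le1$. By Cauchy's estimate, $F\ge F(v_*)/2$ on $[v_*,v_*+\varepsilon]$ for a fixed $\varepsilon>0$. Now \eqref{eq:local} gives
\[
1\ge cF(v_*)W(v_*)\ge cF(v_*)e^{-E(v_*)}.
\]

\emph{Step 3: the growth rate.} Let $v_0+iw$ range over a compact set. Step 2 and the $C^2$ convergence of $Q_k$ give
\[
\log F(v_0+v)\le C+o(1)+Q_k'(v_0/M)\,v+(1+o(1))MQ(v/M),\qquad |v|\le R.
\]
By \eqref{eq:H} and \eqref{eq:omega},
\[
\int MQ(v/M)\,d\omega_{R,w}\le\frac{|w|\sqrt{R^2+w^2}}{R^2}\,MH(r)=\frac{H(r)}r\,|w|+o(1).
\]
Also $d\arsinh(|w|/R)\le\gamma'|w|/r+o(1)$. Lemma \ref{lm:BW}, applied to $F(v_0+\cdot)$ on $[-R,R]$, proves the claim for $w\neq0$. The case $w=0$ follows by continuity.
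\end{proof}

Below, $\cT_l$ is the Chebyshev polynomial of degree $l$, and $\sinc v=(\sin v)/v$.

\begin{Lemma}\label{lm:limit}
Let $f_k$ be exponential sums of degree at most $m$, with $f_k\le Ce^{-c|v|}$ on $\bbR$ and $\int f_k\,d\rho\ge-C$. Every subsequence has a further subsequence along which $f_k$ converges locally uniformly to an entire function $f$ satisfying
\[
\limsup_k\int f_k\,d\rho\le h\sum_{j\in\mathbb Z}f(v+jh)\qquad\text{for every }v\in\bbR.
\]
\end{Lemma}

\begin{proof}
Put $G=Ce^{-c|v|}$. Then $G-f_k\ge0$ has bounded $\rho$-integral. Fix $\varepsilon>0$ and an even integer $l\sim\varepsilon M$. The function
\[
q(v)=\frac{1-\cT_l(v/R_4)/\cT_l(i/R_4)}{1+v^2}
\]
is a real polynomial of degree $l-2$. Since $|\cT_l(i/R_4)|\to\cosh(\varepsilon/r_4)>1$, it lies between two positive multiples of $(1+v^2)^{-1}$ on $[-R_4,R_4]$.

For a large constant $C'$, both $q$ and $C'q-f_k$ are therefore nonnegative on this interval, with bounded $\rho$-integrals over it. Both are exponential sums of degree $m+l$. Apply Lemma \ref{lm:growth} to each, with $\gamma'=\gamma+\varepsilon$. It follows that $(f_k)$ is a normal family, and that every limit $f$ has exponential type at most $(\gamma+\varepsilon+H(r))/r$. As $\varepsilon$ is arbitrary, the type is at most $H'(r)=2\pi/h$.

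Finally, $\int G\,d\rho\to\int G$. Local convergence and nonnegativity give
\[
\int(G-f)\le\liminf_k\int(G-f_k)\,d\rho<\infty.
\]
Thus $f$ is integrable and $\limsup\int f_k\,d\rho\le\int f$. Now apply Proposition \ref{pr:tools}(d).
\end{proof}

\paragraph{No design does better.} Take any sequence of designs of size $m$, and nearly optimal functions $f_k$ in \eqref{eq:dual}. We pass to subsequences as needed.

\begin{itemize}[leftmargin=*]
\item \emph{Case (1).} Let $\beta\to\beta_0$ and $s_0=\beta_0h$. For the lower bound, we may assume $\int f_k\,d\rho\ge0$. The limit in Lemma \ref{lm:limit} satisfies $f\le0$ on $(-\infty,0]$, by continuity, and $f\le e^{-\beta_0v}$ on $(0,\infty)$. For the upper bound, we may assume the integrals are bounded and apply the lemma to $-f_k$. Summing over $h\mathbb Z$ in each case yields
\begin{equation}\label{eq:conv1}
\limsup\frac{L_m}A\le\frac{h}{e^{s_0}-1},\qquad \liminf\frac{U_m}A\ge\frac{h}{1-e^{-s_0}}.
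\end{equation}

\item \emph{Case (2).} We claim that
\begin{equation}\label{eq:conv2}
\liminf\frac{U_m}A\ge h,\qquad\liminf\frac{\log(A/L_m)}{\beta}\ge h.
\end{equation}
The first inequality follows as above, since the limit satisfies $f\ge0$ and $f(0)\ge1$.

If the second fails, there are $0<h_1<h_2<h$ and $f_k\le g$ with $\int f_k\,d\rho\ge e^{-\beta h_1}$. Since $\int_{v>h_2}g\,d\rho\le Ce^{-\beta h_2}$, the number $N_k=\max_{[0,h_2]}f_k$ is at least $ce^{-\beta h_1}$. Hence $f_k/N_k$ is at most $0$ for $v<0$, at most $1$ on $[0,h_2]$, and at most $Ce^{-\beta(v-h_1)}$ for $v>h_2$.

Lemma \ref{lm:limit} applies to $f_k/N_k$. Its limit $f$ is nonpositive outside $[0,h_2]$, has maximum $1$, and satisfies $\sum_jf(v+jh)\ge0$ for every $v$. If $h_2<v<h$, every term of this sum is nonpositive, so $f(v)=0$. An entire function with maximum $1$ cannot vanish on an interval. This proves \eqref{eq:conv2}.
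\end{itemize}

\paragraph{Construction of a design.} We need two more lemmas. The first is the classical argument of Markov, Stieltjes, and Posse \cite{Fr,KS}, in the form used here.

\begin{Lemma}\label{lm:MS}
Let $t\in\cD$, and let $\Pi$ be a real-rooted polynomial of degree $n-1$ with $\Pi(x)=1$. Let $T$ consist of $2n-1$ distinct points, all positive or all negative, and let these points tend to $t$. Then
\[
\limsup\,(U_T-L_T)\le\bbE\left[e^{t(X-x)}\Pi(X)^2\right].
\]
\end{Lemma}

\begin{proof}
The right side is continuous in the zeros of $\Pi$, so assume they are simple. List them together with $x$ as $y_1<\dots<y_n$, and set $y_0=-\infty$. Suppose first that $T$ is positive. Define $p_\pm$ in the span of $\{e^{t'y}:t'\in T\}$ by
\[
p_-(x)=0,\quad p_+(x)=1,\qquad p_\pm(y_i)=1_{\{y_i>x\}},\quad p_\pm'(y_i)=0\quad(y_i\ne x,\ i\ge1).
\]
Both functions vanish at $y_0$. If $x=y_n$, then $p_-=0$. Apart from this case, each of $p_\pm$ has equal values at the ends of all but one of the intervals $(y_{i-1},y_i)$.

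Rolle's theorem and the prescribed conditions then account for $2n-2$ zeros of the derivative. So these zeros are simple and there are no others. The derivative is positive on the exceptional interval. Following its sign changes shows that the nodes other than $x$ are local maxima of $p_-$ and local minima of $p_+$, and that
\[
p_-\le1_{(x,\infty)}\le1_{[x,\infty)}\le p_+.
\]
Thus $U_T-L_T\le\bbE(p_+-p_-)(X)$. By \eqref{eq:factor}, $p_+-p_-=\Pi^2J/J(x)$. Dominated convergence gives the claim. For negative $T$, reflect the construction and subtract from $1$.
\end{proof}

The polynomial is obtained by discretizing an equilibrium measure, a standard method in weighted approximation \cite{ST,To}.

\begin{Lemma}\label{lm:construct}
Fix $\bar r\in(0,r)$, and put $\bar h=2\pi/H'(\bar r)$. For each sufficiently small $\varepsilon>0$ and all large $k$, there are a number $b$ with $\tau+b/\delta\in\cD$ and a real-rooted polynomial $\Pi$ with the following properties. We have $\Pi(0)=1$ and $2\deg\Pi+1\le m$, and $\Pi$ has a zero $v_1\to\bar h$. The function $F=e^{bv}\Pi^2$ satisfies
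\[
F(v)\to\sinc^2(\pi v/\bar h)\sinc^4(\varepsilon v)\ \text{ locally uniformly in }\mathbb C,\qquad \lim_{N\to\infty}\limsup_k\int_{|v|>N}F\,d\rho=0.
\]
\end{Lemma}

\begin{proof}
\emph{Step 1: a density for the zeros.} Put $b=\pi^{-1}\int_0^\pi Q_k'(\bar r\cos\theta)\,d\theta$. Then $\tau+b/\delta$ is an average of points of $\cD$, and so lies in $\cD$. Define
\[
\nu(\xi)=\frac{\sqrt{\bar r^2-\xi^2}}{2\pi^2}\int_0^\pi\frac{Q_k'(\bar r\cos\theta)-Q_k'(\xi)}{\bar r\cos\theta-\xi}\,d\theta,\qquad |\xi|\le\bar r,
\]
and $\nu=0$ elsewhere. This density is positive on $(-\bar r,\bar r)$ and converges uniformly to a continuous function.

If $Q_k'(\bar r\cos\theta)=b+\sum_{j\ge1}c_j\cos j\theta$, then $\nu(\bar r\cos\theta)=(2\pi)^{-1}\sum_jc_j\sin j\theta$. The finite Hilbert transform formulas for Chebyshev polynomials therefore give
\[
2\,\mathrm{p.v.}\!\int\frac{\nu(\zeta)\,d\zeta}{\xi-\zeta}=Q_k'(\xi)-b\quad(|\xi|<\bar r),\qquad 2\int\nu=\frac{\bar r}\pi\int_0^\pi Q_k'(\bar r\cos\theta)\cos\theta\,d\theta.
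\]
For every $0\le r'<r_0$ we also have
\begin{equation}\label{eq:mass}
r'H'(r')-H(r')=\frac{r'}\pi\int_0^\pi Q'(r'\cos\theta)\cos\theta\,d\theta,
\end{equation}
because both sides vanish at $0$ and, after an integration by parts, have derivative $r'H''(r')$. Hence
\[
2\int\nu\to\bar\gamma:=\bar rH'(\bar r)-H(\bar r)<\gamma,\qquad \nu(0)\to\frac{H'(\bar r)}{2\pi}=\frac1{\bar h}.
\]

Let $\Phi(\xi)=b\xi+2\int\log|1-\xi/\zeta|\,\nu(\zeta)\,d\zeta$. This function is $C^1$, since $\nu$ is H\"older continuous. It equals $Q_k$ on $[-\bar r,\bar r]$ and is concave on each complementary ray. Consequently
\begin{equation}\label{eq:tangent}
\Phi(\xi)\le\ell_{\pm\bar r}(\xi)\le Q_k(\xi)\qquad\text{for }\pm\xi\ge\bar r.
\end{equation}

\emph{Step 2: discretization.} Let $\mu(dy)=\nu(y/M)\,dy$. Define nodes $v_j\in[-\bar rM,\bar rM]$ by $\int_0^{v_j}d\mu=j$, for all integers $j$ for which this is possible. Put $\Pi_0(v)=\prod_{j\ne0}(1-v/v_j)$. We claim that
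\begin{equation}\label{eq:discrete}
e^{bv}\Pi_0(v)^2\le C(1+|v|)^2e^{M\Phi(v/M)},\qquad v\in\bbR.
\end{equation}
By symmetry of the argument, suppose $v>0$ is not a node. Let $\lambda(y)=\log|1-v/y|$. This function is positive and increasing for $y<0$, decreasing on $(0,v)$, and negative and increasing for $y>v$.

The nodes divide the support of $\mu$ into cells of mass one and two end cells of mass less than one. Assign to each nonzero node $v_j<v$ the adjacent cell toward $0$. Assign to each node $v_j>v$ the cell on its right. In every case, $\lambda(v_j)$ is at most the $\mu$-integral of $\lambda$ over the assigned cell. This includes the right end cell, since $\lambda<0$ there whenever it is assigned.

Two cells remain. On the left end cell, $\lambda\ge0$. On the other,
\[
-\lambda(y)\le\log(1+v)+\log^+(1/|y-v|).
\]
Since that cell has mass at most one and $\mu$ has bounded density, the integral of $-\lambda$ over it is at most $\log(1+v)+C$. So $\log|\Pi_0(v)|\le\int\lambda\,d\mu+\log(1+v)+C$, which is \eqref{eq:discrete}.

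We have $v_j\to j\bar h$ for fixed $j$, and $|v_j|\ge c|j|$. Hence $\prod_{j\ne0}(1-v/v_j)e^{v/v_j}\to\sinc(\pi v/\bar h)$ locally uniformly in $\mathbb C$. The left side of \eqref{eq:discrete} is the square of this product times $e^{b'v}$, for a real number $b'=b'_k$. For each fixed $v$, the right side tends to $C(1+|v|)^2$. Testing at $v=\pm(j+\frac12)\bar h$ with $j$ large forces $b'\to0$. Thus $e^{bv}\Pi_0^2\to\sinc^2(\pi v/\bar h)$.

\emph{Step 3: damping.} Take an odd integer $l\sim\varepsilon R$, and set
\[
S(v)=\frac{\cT_l(v/R)}{lv/R},\qquad \Pi=S^2\Pi_0.
\]
Then $\Pi$ is real-rooted, $\Pi(0)=1$, and $S^2\to\sinc^2(\varepsilon v)$. For small $\varepsilon$,
\[
2\deg\Pi+1\le(\bar\gamma+4\varepsilon r+o(1))M\le m.
\]
On $[-R,R]$ we have $|S|\le C/(1+|v|)$. So $FW\le C(1+|v|)^{-2}$ there, by \eqref{eq:tangent} and \eqref{eq:discrete}. By \eqref{eq:local}, the integral of $F$ over $N<|v|\le R$ is at most $C/N$.

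For $v>R$ we have $|S(v)|\le(2v/R)^l\le e^{2\varepsilon v}$. Uniform strict convexity on $[\bar r,r]$ gives $\ell_r(\xi)-\ell_{\bar r}(\xi)\ge c\xi$ for $\xi\ge r$, with $c$ independent of $\varepsilon$. By \eqref{eq:RN}, $\int e^{M\ell_r(v/M)}d\rho=\rho(\bbR)$. Hence, if $8\varepsilon<c$,
\[
\int_{v>R}F\,d\rho\le C\rho(\bbR)\sup_{v>R}(1+v)^2e^{-(c-8\varepsilon)v}\to0.
\]
The range $v<-R$ is treated in the same way.
\end{proof}

\paragraph{Completion of the proof.} Take $b$ and $\Pi$ from Lemma \ref{lm:construct}. For each $k$, choose $2\deg\Pi+1$ distinct points of one sign sufficiently close to $t=\tau+b/\delta$. Add arbitrary points to obtain a design $T$ of size $m$. Lemma \ref{lm:MS} gives
\[
\limsup\frac{U_T-L_T}A\le\lim\int F\,d\rho\le\int\sinc^2(\pi v/\bar h)\,dv=\bar h.
\]
As $\bar r\uparrow r$, we have $\bar h\downarrow h$. A diagonal choice therefore gives $U_T-L_T\le(h+o(1))A$.

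In case (1), the two bounds in \eqref{eq:conv1} differ by exactly $h$. Since $L_T\le L_m$ and $U_m\le U_T$, both bounds are attained in the limit. With \eqref{eq:P}, this proves (1).

In case (2), $L_T\le P=o(A)$, so \eqref{eq:conv2} gives $U_T\sim U_m\sim hA$. For the lower bound, fix $\eta>0$ and consider
\[
f(v)=\frac{v(\bar h+\eta-v)}{(v-v_1)^2}\,F(v).
\]
This is $e^{bv}$ times a real-rooted polynomial of degree $2\deg\Pi$, and $f\le C1_{[0,\bar h+\eta]}$. By Lemma \ref{lm:construct}, dominated convergence, and Proposition \ref{pr:tools}(d),
\[
\lim_{\varepsilon\downarrow0}\lim_k\int f\,d\rho=\int\frac{v(\bar h+\eta-v)}{(v-\bar h)^2}\sinc^2(\pi v/\bar h)\,dv=\eta,
\]
since only $v=\bar h$ contributes to the sum over $\bar h\mathbb Z$. Fix $\varepsilon$ so small that the inner limit is positive.

Now replace $e^{bv}$ in $f$ by the factor $J$ from \eqref{eq:factor}, formed with the zeros of $f$ and the exponents $\delta(t'-\tau)$, where $t'$ runs over the clustered points of $T$. The resulting function belongs to the space in \eqref{eq:dual}. If the cluster is close enough to $t$, it still satisfies
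\[
\int f\,d\rho\ge c,\qquad f\le C1_{[0,\bar h+\eta]}\le Ce^{\beta(\bar h+\eta)}g.
\]
Hence $L_T\ge cAe^{-\beta(\bar h+\eta)}$. Let $\eta\downarrow0$ in the same diagonal choice. With \eqref{eq:conv2} and \eqref{eq:P}, this proves (2).

In both cases $\log(U_m/L_m)\sim s$ follows. For \eqref{eq:mK}, apply (1) with $r$ replaced by slightly larger and slightly smaller values. In the first case, one design has $U_T/L_T<K$ for large $k$. In the second, every design has $U_T/L_T>K$. \qed

\subsection{Proof of Theorem \ref{th:moderate}}

Let $\sigma^2=\Var X$ and $z=x/\sigma$. The assumptions give $2c_1\le\Var Z_i\le2C_1$. So $z\to\infty$ and $z=o(\sigma/\|u\|_\infty)$.

Under a tilt with $|t|\|u\|_\infty\le t_0/2$, the $Z_i$ remain independent and have uniformly bounded third absolute moments. Thus $|\Lambda'''(t)|\le C\|u\|_\infty\sigma^2$. It follows that $\Lambda''(t)\sim\sigma^2$ uniformly for $|t|=O(z/\sigma)$. In particular, $\tau\sim z/\sigma$ and $\Lambda^*(x)\sim z^2/2$. Moreover, all $y=O(x)$ eventually lie in $\Lambda'(\cD)$, with $\sigma_y\sim\sigma$ uniformly. By the Berry--Esseen theorem, the law of $(X-y)/\sigma_y$ under $\bbP_y$ is within
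\[
O(\|u\|_\infty/\sigma)=o(1/z)
\]
of the standard normal law in Kolmogorov distance.

For $m\to\infty$ with $m=O(z^2)$, take $M=m$ and $\delta=\sigma/\sqrt m$. The preceding estimates give \eqref{C1} and \eqref{C2}, with $Q(\xi)=\xi^2/2$ and $r_0=\infty$. Then $H(r)=r^2/2$, so $r=\sqrt2$, $h=\pi\sqrt2$, and
\[
\tau\delta h\sim\pi z\sqrt{2/m}.
\]
Taking $m=\lceil z^2\rceil$ in \eqref{eq:P} shows that $\log(1/P)\sim z^2/2$. The assertions on $L_m$ and $U_m$ now follow from Theorem \ref{th:generic}, along subsequences on which $s$ converges in $(0,\infty]$. The formula for $m(K)$ follows by letting $s$ tend to values slightly above and below $\log K$. \qed

\subsection{Proof of Theorem \ref{th:large}}

For (1), take $M=k$ and $\delta=1$. Since $\sigma_y^2=k/I''(y/k)$, condition \eqref{C1} holds with equality. Condition \eqref{C2} is the local limit theorem for nonlattice i.i.d.\ sums, in its form that is uniform over tilts in compact subsets of $\cD$ \cite{St,Ho}. Now \eqref{eq:mK} applies. Its constant is the stated maximum because $H$ is strictly convex.

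Suppose next that $Z$ has no atoms and that the domain of $\Lambda_Z$ is open. Then $\Lambda_Z'(\cD)$ is the interior of the convex hull of the support. We have
\begin{equation}\label{eq:Hprime}
H'(r)=\frac1\pi\int_0^\pi\frac{|Q'(r\cos\theta)|}{|\cos\theta|}\,d\theta\ge\frac{Q(r)+Q(-r)}{\pi r}.
\end{equation}
If $r_0<\infty$, the right side tends to infinity as $r\uparrow r_0$, because $I$ tends to infinity at an endpoint of the support that carries no atom. If $r_0=\infty$, the integral tends to infinity by monotone convergence. So $H'(r_0-)=\infty$ in both cases.

For (2), take $M=m$ and $\delta=\sigma_x/\sqrt m$. Since $\delta M=o(k)$, condition \eqref{C1} holds with $\xi^2/2$ in place of $Q$. The Berry--Esseen error under the relevant tilts is $O(k^{-1/2})=o(m^{-1/2})$, which gives \eqref{C2}. Apply Theorem \ref{th:generic}(2) with $h=\pi\sqrt2$. \qed

\subsection{Proofs of the Corollaries}

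\paragraph{Corollary \ref{cor:gamma}.} Pass to a subsequence with $x/\alpha\to a\in[0,\infty)$. Take $M=x^2/\alpha$ and $\delta=1/\tau=(\alpha+x)/x$. Every tilt of $Y$ is gamma with the same shape $\alpha\to\infty$, and $\sigma_y=(\alpha+y)/\sqrt\alpha$. So \eqref{C1} holds with $Q''(\xi)=(1+a\xi)^{-2}$ and $r_0=1/a$. Condition \eqref{C2} follows from Stirling's formula for the density. Here
\[
H''(r)=(1-a^2r^2)^{-3/2},\qquad H'(r)=\frac r{\sqrt{1-a^2r^2}},\qquad H(r)=\frac{r^2}{1+\sqrt{1-a^2r^2}}.
\]
At the solution of $H'(r)=\Omega:=2\pi/\log K$, we get $rH'(r)-H(r)=\Omega^2/(1+\sqrt{1+a^2\Omega^2})$. Substitute this into \eqref{eq:mK}. \qed

\paragraph{Corollary \ref{cor:bin}.} For $y=O(x)$, the law $\bbP_y$ is again a shifted binomial or Poisson law. Its variance is $\sigma^2+O(x)\sim\sigma^2$, and its Berry--Esseen error is $O(1/\sigma)=o(\sigma/x)$. These are the only estimates needed in the proof of Theorem \ref{th:moderate}. \qed

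\paragraph{Corollary \ref{cor:fixed}.} Otherwise, $\log(P/L_m)=o(\sqrt{\log(1/P)})$ along a subsequence. For $m'\to\infty$ sufficiently slowly, this contradicts $L_m\le L_{m'}$ and the bound
\[
\log(P/L_{m'})\ge c\sqrt{\log(1/P)/m'}
\]
from Theorem \ref{th:moderate} or Theorem \ref{th:large}(2). \qed

\paragraph{Corollary \ref{cor:accuracy}.} Put $\Omega=2\pi\tau/\varepsilon$, so that $\mathcal C(e^\varepsilon)=\max_r\{\Omega r-H(r)\}$. If $r_0<\infty$, this is asymptotic to $\Omega r_0$, which is (1). For Gaussian $Z$, we have $H(r)=r^2/(2\Var Z)$, which gives (2). In (3), $r_0=\infty$ and $Q'(\xi)-Q'(-\xi)\to|\cD|$ as $\xi\to\infty$. Then \eqref{eq:Hprime} and \eqref{eq:mass} give
\[
H'(r)\sim\frac{|\cD|}\pi\log r,\qquad rH'(r)-H(r)\sim\frac{|\cD|}\pi\,r.
\]
Solving $H'(r)=\Omega$ yields $\log\mathcal C(e^\varepsilon)\sim\pi\Omega/|\cD|$. \qed

\end{document}
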